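# The Exact Logarithmic Regret of Modular Safe Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a modular bandit problem, the arms are ranked by a user-chosen function $v$ of their reward distributions. Existing sharp regret bounds for such problems assume that $v$ is continuous. We assume only measurability. We prove that logarithmic regret, with constants that depend on the instance only through its gaps, is possible if and only if $v$ can be estimated uniformly. We then find the best leading constant on every instance. It is governed by the large-sample limit of an empirical divergence, and it can exceed the Burnetas–Katehakis constant by an arbitrarily large factor. A tuning-free index policy attains it unless the best value lies in a countable set determined by the other arms. On those exceptional instances a margin suffices, and in general no single policy covers them all. For the well-behaved functions of Aboutalebi, Precup and Schuster, a variant of the policy also has minimax-optimal order.

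## 1 Introduction

A bandit algorithm repeatedly chooses one of $k$ arms and sees a reward drawn from that arm's unknown distribution. Arms are usually ranked by their means. In a clinical trial, the spread or the lower tail of the responses may matter as much, and the right summary differs between studies. Aboutalebi, Precup and Schuster [2019] therefore treat the summary as a replaceable module. The user supplies a *safety value function* $v$, and the algorithm is charged

$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big(v(P_\star)-v(P_{a_t})\big),$$

where $P_a$ is the reward distribution of arm $a$ and $\star$ is an arm of largest value. Their main theorem asserts that, on two arms with gap $\Delta$, the algorithm BESA+ satisfies

$$\mathfrak R_T\le \zeta_{\Delta,\gamma}\log T+\theta_{\Delta,\gamma} \tag{1}$$

whenever $v$ has an unbiased estimator with bounded differences $\gamma/n$.

This assertion fails for BESA+ (Section 5.1). The rate itself is easy to obtain, by running a standard upper confidence bound algorithm on estimates from disjoint blocks of rewards. Later work has found sharp leading constants for continuous $v$. Neither hypothesis on $v$ contains the other, and neither is necessary. This leaves two questions: for which $v$ is a bound like (1) possible, and what is the smallest coefficient of $\log T$?

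**Key contributions.** We answer both questions, for any number of arms and arbitrary rewards in $[0,1]$ (Corollary 4.3). The main tool is a deviation inequality for empirical likelihood that needs no continuity, convexity or discretization (Lemma A.2). For the class of Aboutalebi et al., we combine the asymptotic bound with finite-time bounds, including one of order $\gamma\sqrt{kT}$ (Theorem 4.4). We also show that the classical constant is the wrong target even within that class: it can be out of reach for every consistent policy (Proposition 5.3).

## 2 Background and Notation

Let $\mathcal D$ be the set of probability distributions on $[0,1]$, and let $v:\mathcal D\to\mathbb R$ be Borel. An instance consists of distributions $P_a\in\mathcal D$ for $k\ge2$ arms, and all rewards are independent. Write $v_a=v(P_a)$ and $\Delta_a=v_\star-v_a$. Let $N_{a,T}$ count the plays of $a$ in $T$ rounds, so that $\mathfrak R_T=\sum_a\Delta_a\mathbb EN_{a,T}$.

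We write $P^n$ for a product measure and $\hat P_n$ for the empirical distribution of $n$ draws from $P$. Likewise, $\hat P_{a,n}$ is formed from the first $n$ rewards of arm $a$. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$. Define

$$K(P,u)=\inf\{\mathrm{KL}(P\|Q):Q\in\mathcal D,\ v(Q)\ge u\}.$$

We set $\inf\emptyset=\infty$ and $1/\infty=0$, and we write $u\pm$ for one-sided limits. "Measurable" means universally measurable, which covers such infima. Every uncountable standard Borel space is isomorphic to $[0,1]$, so the results of Section 4 also hold for vector-valued or censored outcomes.

A policy is *consistent* if $\mathfrak R_T=o(T^c)$ for every $c>0$ on every instance. The argument of Lai and Robbins [1985] and Burnetas and Katehakis [1996] shows that such a policy satisfies

$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{K(P_a,v_\star+)}. \tag{2}$$

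For the mean, (2) was attained by Honda and Takemura [2010], and later by empirical KL-UCB [Cappé et al., 2013; Garivier et al., 2022].

Other criteria include mean-variance [Sani et al., 2012], functions of two moments [Zimin et al., 2014], and functionals satisfying Lipschitz-type conditions [Cassel et al., 2018; Kock et al., 2022]. Sharp constants are known for conditional value at risk [Baudry et al., 2021] and for certain continuous functionals of multinomial arms [Chang and Tan, 2022]. The most general result of this kind that we know is that of Chang [2026]. It treats continuous functionals and arms with bounded densities, and it also allows sub-Gaussian tails, which we do not consider.

Without regularity, divergence infima can be misleading. The optimal exponent for testing a composite null hypothesis can be smaller than the infimum [Ram and Ramdas, 2026; Degenne and Serré, 2026]. For the mean on a restricted reward class, Ramdas [2026] characterizes when the analogue of (2) is attainable and gives a class where it is not. For general $v$ and unrestricted rewards, we identify the constant that replaces (2) and give a policy that attains it.

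## 3 Measure of regret

**Definition 3.1 (well-behaved; Aboutalebi et al.).** The function $v$ is *well-behaved* with parameters $(m_0,\gamma)$ if, for each $n\ge m_0$, it has an unbiased estimator from $n$ observations that changes by at most $\gamma/n$ when one observation changes.

We make $m_0$ explicit because the variance already needs $m_0=2$. Our own hypothesis involves no unbiasedness and no rate.

**Definition 3.2 (estimable).** A positive integer $m$ is a *sample size for* $\varepsilon$ if some estimator $\hat v:[0,1]^m\to\mathbb R$ satisfies

$$Q^m\big(|\hat v-v(Q)|\le\varepsilon/2\big)\ge 7/8\qquad\text{for all }Q\in\mathcal D.$$

The function $v$ is *estimable* if every $\varepsilon>0$ has a sample size. The least one is denoted by $m(\varepsilon)$.

**Example 1.** If $v$ is well-behaved, McDiarmid's inequality shows that every integer $m\ge\max\{m_0,6\gamma^2/\varepsilon^2\}$ is a sample size for $\varepsilon$. This covers $v(Q)=\int h\,dQ^{l}$ for every bounded Borel kernel $h$.

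Every weakly continuous $v$ is also estimable. Indeed, it is uniformly continuous on the compact space $\mathcal D$, and $\hat P_n$ converges to $P$ in probability, uniformly in $P$. This covers the standard deviation and conditional value at risk. Neither is well-behaved, since an unbiased estimator would make them polynomial in the parameter of a Bernoulli distribution. $\square$

The constants in (1) depend on the instance only through its gap. The next definition keeps this uniformity but asks for much less than a logarithmic rate.

**Definition 3.3 (gap-uniform).** For a policy and $\eta>0$, let $g_\eta(T)$ be the supremum over all instances of $\sum_{a:\Delta_a\ge\eta}\mathbb EN_{a,T}$. The policy is *gap-uniform* if $g_\eta(T)=o(T^c)$ for all $\eta,c>0$.

**Definition 3.4 (sampled divergence).** Let

$$\kappa(P,u)=\inf\big\{r>0:\ \Pr[K(\hat P_n,u)\ge r]\to0\text{ as }n\to\infty\big\}.$$

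The function $\kappa(P,\cdot)$ is nondecreasing, so it has at most countably many jumps. For estimable $v$, Lemma A.3 shows that $K(\hat P_n,u)\to\kappa(P,u)$ in probability at all other levels $u$. It also shows that $\kappa(P,u+)\le K(P,u+)$.

## 4 Proposed Algorithm

BESA+ plays any arm that has been tried fewer than $\max\{1,\log t\}$ times. Otherwise it sub-samples the two histories to a common size and plays the arm with the larger estimate. It therefore has no way to allow for good outcomes that an arm has not yet produced.

We use an index that does allow for them. With zero margins, it is the empirical KL-UCB index of Cappé et al. [2013], with $v$ in place of the mean and with threshold $\log t$.

> **Algorithm 1.**
>
> **Input:** $v$, and nonincreasing margins $\xi_t\ge0$ that tend to zero. The default is $\xi_t=0$.
>
> 1. Play every arm once.
> 2. In round $t>k$, compute for each arm, with $n=N_{a,t-1}$,
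> $$U_{a,n}(t)=\sup\{v(Q):\ n\,\mathrm{KL}(\hat P_{a,n}\|Q)\le\log t\}.$$
> 3. Play an arm with the largest index $\max\{U_{a,n}(t),\ v(\hat P_{a,n})+\xi_t\}$.

The algorithm needs no estimator, no sample sizes and no horizon.

**Theorem 4.1.** *Let $v$ be estimable. Algorithm 1 has the following properties for every suboptimal arm $a$.*

*(i) If $0<5\varepsilon<\Delta_a$, then for all $T$,*

$$\mathbb EN_{a,T}\le m(\varepsilon)\log T+\theta,$$

*where $\theta$ depends only on $m(\varepsilon)$ and $\#\{t:\xi_t>\varepsilon\}$. In particular, the algorithm is gap-uniform.*

*(ii) On every instance,*

$$\limsup_{T\to\infty}\frac{\mathbb EN_{a,T}}{\log T}\le\frac1{\kappa(P_a,v_\star-)}<\infty.$$

*(iii) For every instance there is a sequence $\xi^0_t\to0$ such that, if $\xi_t\ge\xi^0_t$ for all large $t$, then (ii) holds with $v_\star+$ in place of $v_\star-$.*

The full proof is in Appendix A. Its main step conditions a sample on an arbitrary rare event. It then reweights the conditioned sample into a distribution that an estimator cannot tell from the true one. The divergence cost of the reweighting is essentially the exponent of the event's probability, and this bounds the chance of underrating the best arm.

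Neither the hypothesis nor the constant can be improved.

**Theorem 4.2.** *(i) If some policy has $g_\eta(T)=o(T)$ for all $\eta>0$, then $v$ is estimable.*

*(ii) For every gap-uniform policy, every instance and every suboptimal arm $a$,*

$$\liminf_{T\to\infty}\frac{\mathbb EN_{a,T}}{\log T}\ge\frac1{\kappa(P_a,v_\star+)}.$$

*Proof.* (i) Run the policy for $T$ rounds on $(P,Q,\dots,Q)$. Say that $P$ *beats* $Q$ if the first arm is played more than $T/2$ times. When $|v(P)-v(Q)|\ge\eta$, this verdict is wrong with probability at most $2g_\eta(T)/T$.

Choose $T$ so that this bound is at most $1/4$. For such a pair, exchanging $P$ and $Q$ changes the probability that the first arm wins by at least $1/2$. Hence $kT\,\mathrm{TV}(P,Q)\ge1/2$. So $v$ is uniformly continuous in total variation. Since $\mathcal D$ is convex with diameter one, the range of $v$ is a bounded interval.

Choose $Q_1,\dots,Q_J$ such that $v(Q_1)\le\inf v+\eta$ and every closed interval of length $\eta$ within the range contains some $v(Q_j)$. Take $T$ with $2Jg_\eta(T)/T\le1/16$. Given $T$ observations from $P$, compare $P$ with every $Q_j$, simulating the rewards of $Q_j$. Report the largest $v(Q_j)$ among those that $P$ beats, or $v(Q_1)$ if there is none.

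With probability at least $15/16$, all comparisons with gap at least $\eta$ are right, and then the report is within $2\eta$ of $v(P)$. Now replace the report by its conditional median given the observations. By Markov's inequality, this nonrandomized estimator is within $2\eta$ with probability at least $7/8$.

(ii) The idea is to apply the usual change of measure to a large sample from the arm instead of the arm itself. Fix $T$ and $\eta,r>0$, and put

$$L=\log\big(T/\max\{1,g_\eta(T)\}\big)\in[0,\log T].$$

Let $n(G)$ be the expected number of plays of $a$ when $P_a$ is replaced by $G$.

Suppose that $K(G,v_\star+\eta)<r$. Choose $Q$ with $v(Q)\ge v_\star+\eta$ and $\mathrm{KL}(G\|Q)<r$. Then $T-n(Q)\le g_\eta(T)$. The chain rule and data processing, as in Garivier et al. [2019], give

$$r\,n(G)\ge\mathrm{kl}\Big(\frac{n(G)}T,\frac{n(Q)}T\Big)\ge\Big(1-\frac{n(G)}T\Big)L-\log2,$$

where $\mathrm{kl}$ is the Bernoulli divergence. Thus $n(G)\ge(L-\log2)/(r+L/T)$.

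Now $n(G)$ is the integral of a fixed $[0,T]$-valued function against $G^T$. Take $G=\hat P_{a,N}$, average over the sample, and apply Lemma C.1(a). For every $N$ we obtain

$$\mathbb EN_{a,T}\ge\Pr\big[K(\hat P_{a,N},v_\star+\eta)<r\big]\,\frac{L-\log2}{r+L/T}-\frac{T^3}{2N}. \tag{3}$$

If $r>\kappa(P_a,v_\star+\eta)$, the probability tends to one as $N\to\infty$. Gap-uniformity gives $L/\log T\to1$, so $\liminf_T\mathbb EN_{a,T}/\log T\ge1/r$. Let $r\downarrow\kappa(P_a,v_\star+\eta)$ and then $\eta\downarrow0$. $\square$

The two theorems together give our main result.

**Corollary 4.3.** *A policy with $g_\eta(T)=O(\log T)$ for all $\eta>0$ exists if and only if $v$ is estimable. In that case, on every instance,*

$$\min_{\text{gap-uniform policies}}\ \limsup_{T\to\infty}\frac{\mathfrak R_T}{\log T}=\zeta^*:=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\kappa(P_a,v_\star+)}.$$

*With zero margins, Algorithm 1 has $\mathfrak R_T/\log T\to\zeta^*$ whenever $v_\star$ is not a jump point of $\kappa(P_a,\cdot)$ for any suboptimal $a$.*

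The additive constant in Theorem 4.1(i) is very large. For well-behaved $v$, clipping the index removes this defect. We clip with an anytime MOSS index [Audibert and Bubeck, 2009; Degenne and Perchet, 2016]. Garivier et al. [2022] and Jin et al. [2021] combine indices in related ways for the mean.

Let $\bar v_{a,n}$ be the average of the $m_0$-sample estimator over all ordered sub-samples, drawn without replacement, of the first $n$ rewards of arm $a$. Let $\ell_n=\lfloor(2^{-18}n)^{1/8}\rfloor$. Put $b_n=5\gamma/\sqrt{\ell_n}$ if $\ell_n\ge m_0$, and $b_n=\infty$ otherwise. The *clipped algorithm* plays each arm $m_0$ times and then uses the index

$$\min\{U_{a,n}(t)+b_n,\ H_{a,n}(t)\},\qquad H_{a,n}(t)=\bar v_{a,n}+\gamma\sqrt{\frac2n\log_+\frac t{kn}}.$$

**Theorem 4.4.** *Let $v$ be well-behaved. The clipped algorithm is gap-uniform and satisfies Theorem 4.1(ii). Moreover, for a universal constant $C$ and all $T$,*

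$$\mathfrak R_T\le C\min\Big\{\gamma\sqrt{kT},\ \sum_{a:\Delta_a>0}\frac{\gamma^2(k+\log T)}{\Delta_a}\Big\}+\gamma k(m_0+1).$$

The proof is in Appendix B. The order $\gamma\sqrt{kT}$ is unavoidable already when $v$ is $\gamma$ times the mean [Auer et al., 2002].

## 5 Comparisons and examples

### 5.1 Comparison with BESA+

**Proposition 5.1.** *Let $v$ be the mean. For every $c<1$, there is a two-armed instance on which BESA+ has $\mathfrak R_T\ge T^c$ for all large $T$.*

*Proof.* Let $P_\star$ be Bernoulli with mean $p$, let $P_a=\delta_{p/2}$, and put $n=\lceil\log T\rceil$. With probability $(1-p)^n$, the first $n$ rewards of $\star$ are zero. On this event, $\star$ loses every comparison up to time $T$ and is played only when forced, hence at most $n$ times. Therefore

$$\mathfrak R_T\ge\tfrac p2(1-p)(T-n)\,T^{\log(1-p)}.$$

Take $p$ small. $\square$

The proof of (1) for BESA+ multiplies the probabilities of successive losses, although these losses share one sample of the best arm. Other analyses of sub-sampling impose a balance condition on the arms at this step [Baransi et al., 2014; Baudry et al., 2020].

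### 5.2 Semicontinuous safety value functions

For regular $v$, our upper bound takes the familiar form, with no density assumption on the arms. Semicontinuity plays the same role in Ram and Ramdas [2026].

**Proposition 5.2.** *If $v$ is estimable and weakly upper semicontinuous, then $\kappa(P,u-)=K(P,u)$.*

*Proof.* Lemma A.3 gives $\kappa(P,u-)\le K(P,u)$. Let $r>\kappa(P,u-)$. Since $\hat P_n\to P$ weakly almost surely, there are $G_j\to P$ and $Q_j$ with $v(Q_j)\ge u-1/j$ and $\mathrm{KL}(G_j\|Q_j)<r$. Any weak limit point $Q$ of $(Q_j)$ has $v(Q)\ge u$. Joint lower semicontinuity of the divergence gives $\mathrm{KL}(P\|Q)\le r$. $\square$

This covers mean-variance and conditional value at risk. It also covers the probability that two patients' responses differ by at most a given amount, which is not weakly continuous.

### 5.3 A function for which the classical bound is unattainable

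The nonempty compact Lebesgue-null subsets of $[0,1/2]$ form an uncountable Borel set in the Hausdorff metric. Let $y\mapsto F_y$ be a Borel bijection from $(1/2,1]$ onto this set, and define

$$v(Q)=\int_{(1/2,1]}Q(F_y)\,Q(dy).$$

This function is well-behaved with $m_0=\gamma=2$. Fix $0<\Delta\le1/8$ and a distribution $P_\star$ of value $\Delta$; two atoms suffice. Consider the two-armed instances $(P,P_\star)$ in which $P$ has a density on $[0,1/2]$. Each has $v(P)=0$ and gap $\Delta$.

**Proposition 5.3.** *On each of these instances, the right side of (2) is at most $\sqrt\Delta/2$, while $\zeta^*\ge3/8$. Moreover, every consistent policy, gap-uniform or not, has $\liminf_T\mathfrak R_T/\log T\ge1/8$ on at least one of them.*

*Proof.* Given $Q$, let $c$ and $s$ be the masses of its absolutely continuous and singular parts on $[0,1/2]$. Then

$$v(Q)\le s(1-c-s)\le(1-c)^2/4,\qquad \mathrm{KL}(P\|Q)\ge\log(1/c)\ge1-c.$$

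Hence $K(P,\Delta)\ge2\sqrt\Delta$, which proves the first claim.

Put $b=2\Delta$. If $G$ is carried by some $F_y$, then

$$Q=(1-b)G+b\delta_y\quad\text{satisfies}\quad v(Q)\ge\tfrac32\Delta,\qquad Q\ge e^{-8\Delta/3}G. \tag{4}$$

Taking $G=\hat P_n$ gives $\kappa(P,\Delta+)\le8\Delta/3$, which proves the second claim.

Suppose that a policy violates the last claim on all these instances. We construct nested finite unions $E_j$ of closed dyadic intervals, starting with $E_1=[0,1/2]$. Let $G_j$ be uniform on $E_j$.

Given $E_j$, Markov's inequality provides $T_j\ge j$ such that, on the instance $(G_j,P_\star)$,

$$\Pr[N_{a,T_j}\le n_j]>1/2,\qquad n_j=\lfloor\log T_j/(4\Delta)\rfloor\ge1.$$

This event involves only the first $n_j$ rewards of $a$. Let $\varphi_j$ be its probability as a function of those rewards. By Lusin's theorem, there is an upper semicontinuous $\psi_j$ with $0\le\psi_j\le\varphi_j$ and $\int\psi_j\,dG_j^{n_j}>1/2$.

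To obtain $E_{j+1}$, cut $E_j$ into dyadic intervals of length $2^{-l}$ and keep their closed left halves. Then $G_{j+1}\le2G_j$, and the two measures agree on dyadic intervals of length at least $2^{-l}$. Approximation in $L^1$ by dyadic step functions shows that $\int\psi\,dG_{j+1}^n\to\int\psi\,dG_j^n$ as $l\to\infty$, for every $n$ and every bounded Borel $\psi$. We can therefore choose $l$ so that $\int\psi_i\,dG_{j+1}^{n_i}>1/2$ continues to hold for all $i\le j$.

A weak limit point $G$ of $(G_j)$ is carried by the compact null set $\bigcap_jE_j$. By upper semicontinuity, $\int\varphi_j\,dG^{n_j}\ge1/2$ for all $j$. With $Q$ as in (4), it follows that $\int\varphi_j\,dQ^{n_j}\ge T_j^{-2/3}/2$. Arm $a$ is best in $(Q,P_\star)$, so on that instance

$$\mathfrak R_{T_j}\ge\tfrac\Delta4(T_j-n_j)T_j^{-2/3}.$$

The policy is not consistent. $\square$

### 5.4 A function for which the margin must depend on the instance

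**Proposition 5.4.** *There is a well-behaved $v$ for which no gap-uniform policy attains $\zeta^*$ on all two-armed instances.*

*Proof.* Use a standard Borel outcome space with three kinds of points:

- a special point $o$;
- pairs $(z,x)\in\mathbb N^{\mathbb N}\times[0,1]$;
- codes $y=(j,F)$, where $j\ge1$ and, for some $z$, the set $F\subset\{z\}\times[0,1]$ has between $1$ and $z_j$ elements.

Define

$$v(Q)=\int_{y=(j,F)}\frac{Q(F)-1/2}{j}\,Q(dy)-\Big(Q(\{o\})-\frac18\Big)^2.$$

This is the integral of a bounded kernel against $Q^2$, so it is well-behaved.

Given a gap-uniform policy, choose $T_j\uparrow\infty$ with $g_{1/(32j)}(T_j)\le T_j^{1/j}$, and set $z_j=T_j^3$. Let $P_a$ be uniform on $\{z\}\times[0,1]$ and let $P_\star=\frac78P_a+\frac18\delta_o$. Then $v_a<v_\star=0$.

If $v(Q)\ge u>0$, then some code $(j,F)$ has $j\le1/u$ and $Q(F)>1/2$. Almost surely, every code with $j\le1/u$ satisfies $\hat P_{a,N}(F)\le\max_{i\le1/u}z_i/N$, which tends to zero. Data processing gives $\kappa(P_a,0+)\ge\log2$.

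On the other hand, take $N=z_j$, let $F$ be the sample, and put $y=(j,F)$. The distribution $\frac34\hat P_{a,N}+\frac18\delta_o+\frac18\delta_y$ has value $1/(32j)$, so $K(\hat P_{a,N},1/(32j))\le\log(4/3)<1/2$. Inequality (3), with $T=T_j$ and $r=1/2$, now gives

$$\limsup_{T\to\infty}\frac{\mathbb EN_{a,T}}{\log T}\ge2>\frac1{\log2}.\qquad\square$$

## 6 Conclusion and future work

A safety value function admits gap-uniform logarithmic regret exactly when it is estimable, and the sampled divergence gives the best constant. These results are statistical. For an arbitrary $v$, the index may be hard to compute, and we report no experiments. It would be useful to identify discontinuous functions with tractable indices. Another direction is to treat criteria such as quantiles, which are uniformly estimable only on restricted classes of distributions.

## Appendix A. Proof of Theorem 4.1

We use the elementary facts of Appendix C, which can be read first. Throughout, $m$ is a sample size for $\varepsilon$, and

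$$\lambda=\frac1{2m},\qquad n_0=2^{18}m^8.$$

### A.1 Plays of a suboptimal arm

Let $\tau=\#\{t:\xi_t>\varepsilon\}$, and define

$$Z=\sup_{n\ge1}e^{nK(\hat P_{\star,n},\,v_\star-2\varepsilon)},\qquad W_a(u,r)=\#\{n\ge1:K(\hat P_{a,n},u)<r\}.$$

Consider a round $t\le T$ with $t>\max\{k,Z,\tau\}$. Since $t>Z$, the index of $\star$ is at least $v_\star-2\varepsilon$. Suppose that $a$ is played, and let $n=N_{a,t-1}$. Then $U_{a,n}(t)\ge v_\star-2\varepsilon$ or $v(\hat P_{a,n})\ge v_\star-3\varepsilon$. In both cases, $nK(\hat P_{a,n},v_\star-3\varepsilon)\le\log T$.

Different plays of $a$ have different values of $n$. Hence, for all $T$ and all $r>0$,

$$N_{a,T}\le1+Z+\tau+\frac{\log T}r+W_a(v_\star-3\varepsilon,r). \tag{5}$$

It remains to control $Z$ and $W_a$.

### A.2 Probability of underrating the optimal arm

The next proof begins by conditioning a product measure on an event and applying the chain rule, a device familiar from Marton [1986].

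**Lemma A.1.** *Let $Q\in\mathcal D$ and $0<\alpha\le1$, and let $A\subset[0,1]^n$ be Borel with $Q^n(A)>0$. Let $X$ have law $Q^n(\cdot\mid A)$, and let $\hat P$ be its empirical distribution. There is a random distribution $\bar Q$, determined by $X$, such that*

$$\mathbb E\,\mathrm{KL}(\hat P\|\bar Q)\le\frac1n\log\frac1{Q^n(A)}+\alpha, \tag{6}$$

$$\mathrm{TV}\big(\mathbb E[\bar Q^l],Q^l\big)\le\frac{2l}{\alpha\sqrt n}\qquad\text{for all }l\ge1. \tag{7}$$

*Proof.* Let $f_i$ be the density, with respect to $Q$, of the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Then $\prod_if_i(X_i)=1/Q^n(A)$ almost surely. Define the positive measures

$$M_i(dx)=\frac{\delta_{X_i}(dx)}{f_i(X_i)+\alpha}+\frac{\alpha\,Q(dx)}{f_i(x)+\alpha}.$$

Their conditional means are

$$\mathbb E[M_i\mid X_1,\dots,X_{i-1}]=\frac{f_i}{f_i+\alpha}Q+\frac\alpha{f_i+\alpha}Q=Q. \tag{8}$$

Let $M=n^{-1}\sum_iM_i$, let $S$ be its total mass, and set $\bar Q=M/S$. By (8), $\mathbb ES=1$.

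To prove (6), bound $M_i$ below by its first term and apply the log-sum inequality within each group of equal observations. This gives

$$\mathrm{KL}(\hat P\|\bar Q)\le\log S+\frac1n\sum_i\log(f_i(X_i)+\alpha)\le S-1+\frac1n\log\frac1{Q^n(A)}+\frac1n\sum_i\frac\alpha{f_i(X_i)}.$$

Since $\mathbb E[1/f_i(X_i)]\le1$, taking expectations proves (6).

For (7), put $s=l/(\alpha\sqrt n)$. We may assume $s\le1$. For distinct indices,

$$\mathbb E[M_{i_1}\otimes\dots\otimes M_{i_l}]=Q^l,$$

as follows by applying (8) to the indices in decreasing order. Expand $M^l$ and discard the terms with a repeated index. These terms are nonnegative and form a fraction at most $l^2/(2n)\le s$ of all terms. Hence $\mathbb EM^l(B)\ge Q^l(B)-s$ for every event $B$.

Given the past, the mass of $M_i$ has mean one and lies in an interval of length $1/\alpha$. Hoeffding's lemma, applied $n$ times, gives

$$\mathbb ES^{2l}\le\mathbb Ee^{2l(S-1)}\le e^{s^2/2}\le1+s^2.$$

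Also $\mathbb ES^l\ge1$ by Jensen's inequality, so $\mathbb E(S^l-1)^2\le s^2$. Finally,

$$M^l(B)=S^l\bar Q^l(B)\le\bar Q^l(B)+|S^l-1|.$$

Thus $\mathbb E\bar Q^l(B)\ge Q^l(B)-2s$ for every $B$, which is (7). $\square$

**Lemma A.2.** *Let $\hat Q_n$ be the empirical distribution of $n\ge n_0$ draws from any $Q\in\mathcal D$. For every $r>0$,*

$$\Pr\big[K(\hat Q_n,v(Q)-2\varepsilon)\ge r\big]\le\exp\Big(-\Big(1+\frac1{8m}\Big)nr-\frac n{8m^2}\Big).$$

*Proof.* Let $A$ be a Borel subset of this event with the same probability, which we may assume positive. On $A$ we have $v(\hat Q_n)<v(Q)-2\varepsilon$. Parts (b) and (d) of Lemma C.1 therefore give, on $A$,

$$K(\hat Q_n,v(Q)-\varepsilon)\ge\rho:=\max\Big\{\frac1m,\frac r{1-\lambda}\Big\}. \tag{9}$$

Apply Lemma A.1 with $\alpha=1/(8m^2)$, and note that $\alpha\le\lambda\rho/4$.

Let $B=\{|\hat v-v(Q)|\le\varepsilon/2\}\subset[0,1]^m$ and $q=Q^m(B)\ge7/8$. The function $(\mathbf 1_B-q)\otimes(\mathbf 1_B-q)$ has oscillation at most one and has integral zero under $Q^{2m}$. By (7) with $l=2m$,

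$$\mathbb E\big(\bar Q^m(B)-q\big)^2\le32m^3/\sqrt n.$$

If $v(\bar Q)<v(Q)-\varepsilon$, then $\bar Q^m(B)\le1/8$ by Definition 3.2. By Markov's inequality, this has probability at most $64m^3/\sqrt n\le\lambda/4$. Otherwise, (9) gives $\mathrm{KL}(\hat P\|\bar Q)\ge\rho$. So (6) yields

$$\frac1n\log\frac1{Q^n(A)}\ge\Big(1-\frac\lambda4\Big)\rho-\alpha\ge\Big(1-\frac{3\lambda}4\Big)\rho+\alpha\ge\Big(1+\frac\lambda4\Big)r+\alpha.\qquad\square$$

We can now bound $Z$. By Lemma C.1(d), its terms with $n<n_0$ are at most $(2m)^{n_0}$. Integrating the tails of the remaining terms gives

$$\mathbb EZ\le(2m)^{n_0}+\sum_{n\ge n_0}e^{-n/(8m^2)}\int_1^\infty x^{-1-1/(8m)}\,dx\le(2m)^{n_0}+64m^3. \tag{10}$$

### A.3 Probability of overrating a suboptimal arm

**Lemma A.3.** *Let $v$ be estimable, $0<r<\kappa(P,u)$ and $u'>u$. Then $K(P,u')\ge r$, and*

$$\sum_{N\ge1}\Pr[K(\hat P_N,u')<r]<\infty.$$

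*Proof.* Put $\varepsilon=(u'-u)/3$ and choose $r<r'<\kappa(P,u)$. Let $A_n\subset[0,1]^n$ be the set of samples whose empirical distribution has $K(\cdot,u)\ge r'$. By Definition 3.4, there is $\delta>0$ such that $P^n(A_n)\ge2\delta$ for infinitely many $n$.

Let $G$ be any distribution with $K(G,u')<r$. Choose $Q$ with $v(Q)\ge u'$ and $\mathrm{KL}(G\|Q)<r$, and set $R=(1-\lambda)Q+\lambda G$. Lemma C.1(b) gives $v(R)\ge u+2\varepsilon$. Hence, by Lemma A.2, $R^n(A_n)\le e^{-nr'}$ for $n\ge n_0$.

We now argue as in the converse part of Stein's lemma. The density $h=dG/dR$ is at most $2m$. Under $G$, the variable $\log h$ has mean less than $r$, by convexity of the divergence. Its second moment is at most $1+\log^2(2m)$, because $x\log^2x\le1$ on $[0,1]$. Split $A_n$ according to whether $\sum_i\log h(x_i)$ exceeds $n(r+r')/2$. Chebyshev's inequality gives

$$G^n(A_n)\le\frac{4(1+\log^2(2m))}{n(r'-r)^2}+e^{-n(r'-r)/2}.$$

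The right side does not depend on $G$. Fix $n\ge n_0$ for which it is at most $\delta$ and $P^n(A_n)\ge2\delta$. Then, for every $G$,

$$K(G,u')<r\quad\Longrightarrow\quad G^n(A_n)\le P^n(A_n)-\delta.$$

The conclusion is false for $G=P$, so $K(P,u')\ge r$. For $G=\hat P_N$, Lemma C.1(a) bounds its probability by $2e^{-N\delta^2/(2n^2)}$, which is summable in $N$. $\square$

### A.4 Final regret bounds

*Part (i).* Take $m=m(\varepsilon)$ and $r=1/m$ in (5). If $K(\hat P_{a,n},v_\star-3\varepsilon)<1/m$, then Lemma C.1(b) gives $v(\hat P_{a,n})\ge v_\star-4\varepsilon>v_a+\varepsilon$. By Lemma C.1(c),

$$\mathbb EW_a(v_\star-3\varepsilon,1/m)\le8m^2.$$

With (10), this proves (i) for $\theta=(2m)^{n_0}+73m^3+\tau$. It also shows that $\kappa(P_a,v_\star-)\ge1/m>0$.

*Part (ii).* Let $u<v_\star$ and $0<r<\kappa(P_a,u)$. Choose $\varepsilon$ with $v_\star-3\varepsilon>u$. By (5), (10) and Lemma A.3,

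$$\mathbb EN_{a,T}\le r^{-1}\log T+O(1).$$

Let $r\uparrow\kappa(P_a,u)$ and then $u\uparrow v_\star$.

*Part (iii).* We first choose $\xi^0$. Take positive $\eta_t\to0$ with $m(\eta_t)\le t^{1/4}$ for all large $t$. For every optimal arm $b$, Lemma C.1(c) gives

$$\sum_t\sum_{n\ge t/(2k)}\Pr[v(\hat P_{b,n})<v_\star-\eta_t]<\infty. \tag{11}$$

For each suboptimal $a$, take positive numbers $r_{a,j}$ increasing strictly to $\kappa(P_a,v_\star+)$. By Lemma A.3, the numbers $w_{a,j}=\mathbb EW_a(v_\star+1/j,r_{a,j})$ are finite. Choose $j_T\to\infty$ so slowly that $w_{a,j_T}=o(\log T)$ for every such $a$. Set $\xi_t^0=\max\{3\eta_t,2/j_t\}$, and suppose that $\xi_t\ge\xi^0_t$ for all large $t$.

Fix $\varepsilon$ with $5\varepsilon$ below all positive gaps. By (5) and the proof of (i), there is an integrable $Y$ such that, for all $t$, the suboptimal arms receive at most $km\log t+Y$ of the first $t$ plays. So, apart from a set of rounds of finite expected size, some optimal arm has at least $t/(2k)$ observations before round $t$. By (11), we may enlarge this set, keeping its expected size finite, so that in every other round $\xi_t\le\varepsilon$ and the largest index is at least $v_\star+2\xi_t/3$.

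Suppose that a suboptimal arm $a$ is played in one of these other rounds $t\le T$, and let $n=N_{a,t-1}$. One possibility is $v(\hat P_{a,n})\ge v_\star-\varepsilon$, and the number of such $n$ has finite expectation. Otherwise $U_{a,n}(t)>v_\star+\xi_T/2$. For large $T$, this implies $nK(\hat P_{a,n},v_\star+1/j_T)\le\log T$. Consequently,

$$\mathbb EN_{a,T}\le\frac{\log T}{r_{a,j_T}}+w_{a,j_T}+O(1),$$

which proves (iii). $\square$

## Appendix B. Proof of Theorem 4.4

Rescale so that $\gamma=1$. The estimator then has oscillation at most one, so all gaps are at most one. The universal constant $C$ may change from line to line.

**The first index.** Call a round $t\ge2$ *bad* if $U_{\star,n}(t)+b_n<v_\star$ for some $n$. When $b_n<\infty$, Example 1 shows that $\ell_n$ is a sample size for $b_n/2$. Apply Lemma A.2 with $m=\ell_n$ and $r=(\log t)/n$. Since $8\ell_n^2\le\sqrt n/64$, the expected number of bad rounds is at most

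$$\sum_{n:b_n<\infty}\ \sum_{t\ge2}t^{-1-1/(8\ell_n)}e^{-n/(8\ell_n^2)}\le\sum_{n\ge1}\sqrt n\,e^{-64\sqrt n}<1.$$

**The second index.** The U-statistics $(\bar v_{a,n})_{n\ge m_0}$ form a reverse martingale, and $\bar v_{a,n}$ has bounded differences $1/n$. Doob's inequality and McDiarmid's exponential moment bound give, for either sign, for $l\ge m_0$ and $x>0$,

$$\Pr[\exists n\ge l:\ \pm(\bar v_{a,n}-v_a)\ge x]\le e^{-2lx^2}. \tag{12}$$

Let $D_t=\sup_{n\ge m_0}(v_\star-H_{\star,n}(t))_+$. For $n\in[l,2l)$, the bonus in $H_{\star,n}(t)$ is at least $\sqrt{l^{-1}\log_+(t/(2kl))}$. Summing (12) over $l=m_0,2m_0,4m_0,\dots$ gives

$$\Pr[D_t>x]\le\sum_l\Big(\frac{2kl}t\Big)^2e^{-2lx^2}\le C\Big(\frac k{tx^2}\Big)^2.$$

Since probabilities are also at most one, it follows that

$$\mathbb ED_t\le C\sqrt{k/t},\qquad\sum_t\Pr[D_t>x]\le Ck/x^2. \tag{13}$$

In a round that is neither initial nor bad, the played arm $a$, with $n=N_{a,t-1}$, satisfies

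$$\min\{U_{a,n}(t)+b_n,\ H_{a,n}(t)\}\ge v_\star-D_t. \tag{14}$$

**Gap-dependent bound.** Suppose that $t\le T$ and $D_t\le\Delta_a/3$. Then (14) forces $\bar v_{a,n}\ge v_a+\Delta_a/3$ or $n\le18\log T/\Delta_a^2$. By (12) and (13),

$$\mathbb EN_{a,T}\le m_0+1+C(k+\log T)/\Delta_a^2.$$

This also proves gap-uniformity.

**Gap-free bound.** Put $\delta=\sqrt{k/T}$. For $t\le T$, (14) implies

$$\Delta_a\le D_t+\delta+(\bar v_{a,n}-v_a-\delta)_++\sqrt{\frac2n\log_+\frac T{kn}}.$$

Each pair $(a,n)$ occurs at most once. Using (12), (13) and $\sum_{n\ge1}e^{-2nx^2}\le1/(2x^2)$, we get

$$\mathfrak R_T\le km_0+1+C\sqrt{kT}+k\int_\delta^\infty\frac{dx}{2x^2}+k\int_0^{T/k}\sqrt{\frac2y\log\frac T{ky}}\,dy\le km_0+1+C\sqrt{kT}.$$

**Asymptotic bound.** If $D_t\le\varepsilon$ and $b_n\le\varepsilon$, then (14) gives $nK(\hat P_{a,n},v_\star-3\varepsilon)\le\log T$. By (13) and $b_n\to0$, the expected number of other plays of $a$ is bounded. So (5) holds with $1+Z+\tau$ replaced by an integrable variable that does not depend on $T$. The proof of Theorem 4.1(ii) then applies unchanged. $\square$

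## Appendix C. Tools

Hoeffding's lemma states that a centered variable $Y$ with values in an interval of length $c$ satisfies $\mathbb Ee^{sY}\le e^{s^2c^2/8}$.

McDiarmid's inequality [1989] concerns a function $F$ of $n$ independent variables that changes by at most $c$ when one variable changes. It states that $\mathbb Ee^{s(F-\mathbb EF)}\le e^{ns^2c^2/8}$, and hence that $\Pr[F-\mathbb EF\ge x]\le e^{-2x^2/(nc^2)}$ for $x>0$.

**Lemma C.1.** *Let $P,Q\in\mathcal D$, let $m$ be a sample size for $\varepsilon$, and put $\lambda=1/(2m)$.*

*(a) For all $l,n\ge1$, we have $\mathrm{TV}(\mathbb E[\hat P_n^l],P^l)\le l^2/(2n)$. For every event $B\subset[0,1]^l$ and $0<s\le1$,*

$$\Pr[\hat P_n^l(B)\le P^l(B)-s]\le2e^{-ns^2/(2l^2)}.$$

*(b) If $\mathrm{TV}(P,Q)\le\lambda$ or $\mathrm{KL}(P\|Q)\le1/m$, then $|v(P)-v(Q)|\le\varepsilon$.*

*(c) For all $n\ge1$, we have $\Pr[|v(\hat P_n)-v(P)|>\varepsilon]\le2e^{-n/(4m^2)}$.*

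*(d) For all $u$, we have $K(P,u-\varepsilon)\le(1-\lambda)K(P,u)$. Also, $K(P,v(Q)-\varepsilon)\le\log(2m)$.*

*Proof.* (a) Draw $l$ indices from $\{1,\dots,n\}$ with replacement. They are distinct except with probability at most $l^2/(2n)$, and distinct indices select a sample with law $P^l$. This proves the first claim.

One observation changes $\hat P_n^l(B)$ by at most $l/n$. If $n\ge l^2/s$, the mean of $\hat P_n^l(B)$ is at least $P^l(B)-s/2$, and McDiarmid's inequality proves the second claim. For smaller $n$, the stated bound exceeds one.

(b) Let $B=\{|\hat v-v(P)|\le\varepsilon/2\}$. By Definition 3.2,

$$|v(P)-v(Q)|>\varepsilon\quad\Longrightarrow\quad Q^m(B)\le1/8\le P^m(B)-3/4. \tag{15}$$

The first hypothesis gives $\mathrm{TV}(P^m,Q^m)\le1/2$. The second gives $\mathrm{TV}(P^m,Q^m)\le1/\sqrt2$, by Pinsker's inequality. Both bounds are below $3/4$.

(c) Apply (15) with $Q=\hat P_n$, and then (a) with $l=m$ and $s=3/4$.

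(d) For any $Q$, the mixture $R=(1-\lambda)Q+\lambda P$ has $v(R)\ge v(Q)-\varepsilon$, by (b). Convexity gives $\mathrm{KL}(P\|R)\le(1-\lambda)\mathrm{KL}(P\|Q)$. Taking the infimum over $Q$ with $v(Q)\ge u$ proves the first claim. Since $R\ge\lambda P$, we also have $\mathrm{KL}(P\|R)\le\log(2m)$, which proves the second. $\square$
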